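# A short proof of a corrected convergence theorem for differentially private resilient distributed estimation over digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives a short analysis of the Byzantine-resilient private estimator of Wang, Zhang, and Liu. Their general convergence theorem is false as published: $(2F+1)$-robustness and collective observability are not enough. We replace these hypotheses by one condition: every nonempty set of non-faulty agents contains an agent that measures the parameter or has $F+1$ non-faulty in-neighbors outside the set. We consider a scalar parameter, $F$-local faults, edge weights bounded above and away from zero, bounded second moments, and Robbins–Monro step sizes. In this setting the condition gives all the published convergence conclusions: mean square convergence, almost sure convergence, and the averaged rate for decreasing steps. The condition is also necessary if convergence is to hold for all admissible step sizes, initial states, and attacks. The proof consists of a one-step contraction and one supermartingale. The published theorems for a fixed balanced reduced graph follow as a corollary. Per-measurement differential privacy is proved directly, for faulty agents that see only messages.

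**KEYWORDS**

differential privacy, distributed online estimation, resilient estimation, stochastic approximation, weighted maximum norm

## 1 | INTRODUCTION

In distributed online estimation, agents learn a common parameter from noisy measurements and from the messages of their neighbors. Two kinds of adversary interfere with this exchange. A Byzantine agent sends false messages, and is usually countered by discarding extreme values [2]. An eavesdropper tries to recover private data, and is countered by adding Laplace noise [3]. Fiore and Russo [4] combined the two defenses for consensus.

Wang, Zhang, and Liu [1] brought this combination to parameter estimation. Their main result (Theorems 4 and 5 of [1]) asserts mean square and almost sure convergence whenever the graph is $(2F+1)$-robust and the non-faulty agents are collectively observable. The proof uses a spanning-tree lemma, a linear representation of the filter, a block decomposition of the Laplacian, M-matrix theory, and two quadratic Lyapunov functions.

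**That statement cannot be proved at its published strength, because it is false** (Section 4). Its proof applies an earlier theorem to the root component of a reduced graph, although that component need not contain any agent that measures the parameter. The proof also treats the reduced graph as constant, whereas it depends on the states and on the attack. We therefore prove the same conclusions under the exact hypothesis.

The relevant graph condition is known from noise-free problems. It appears in reliable broadcast [5] and, in a stronger form, in the observers of Mitra and Sundaram [6]. Usevitch and Panagou [7] showed that $(2F+1)$-robustness is insufficient for following leaders. Yuan and Ishii [8] obtained the tight condition for that problem, by tracking level sets over many steps. With noisy measurements, the closest work we know is that of Su and Shahrampour [9]. They treat a different algorithm, with bounded noise and no privacy noise, through a linear representation of the filter.

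The contributions of this article are the following.

- We show that, under this graph condition and with uniformly bounded weights, the filter contracts one explicit norm in a single step, whatever the attack. This replaces all the matrix analysis in [1].
- We derive the three convergence conclusions from one inequality (Theorem 2). The results of [1] for a fixed balanced reduced graph are a special case (Corollary 1).
- We prove that the condition cannot be weakened if all admissible step sizes, initial states, and attacks are allowed (Theorem 3).

Two devices are borrowed. Maximum norms with geometrically layered weights come from stochastic shortest path theory, in particular from Tseng [10]. Subtracting an averaged noise sequence is a technique of Tsitsiklis [11] and of Bravo and Cominetti [12], and Chandak [13] uses it to obtain essentially inequality (7) below. Both steps are proved here in full. The only limit theorems we quote are the almost sure convergence of nonnegative supermartingales and Kronecker's lemma.

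Section 2 sets up the model. Section 3 contains the algorithm and the proofs, Section 4 the counterexamples, and Section 5 the conclusion.

We write $\|\cdot\|_p$ for the $\ell_p$ norm and $\mathbf 1$ for the all-ones vector. The law $\mathrm{Lap}(0,\sigma)$ has density $e^{-|t|/\sigma}/(2\sigma)$ and variance $2\sigma^2$.

## 2 | PRELIMINARIES

### 2.1 | Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite digraph without loops, and let $\mathcal N_i^{\rm in}$ be the set of in-neighbors of agent $i$. A set is *$r$-reachable* if one of its members has at least $r$ in-neighbors outside it. The graph is *$r$-robust* if, of any two disjoint nonempty sets, at least one is $r$-reachable. A weighted digraph is *balanced* if incoming and outgoing weights have equal totals at every agent.

Edge weights may vary with time, subject to
$$0<\underline a\le a_{ij}(k)\le\overline a,\qquad j\in\mathcal N_i^{\rm in}.$$
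These bounds are implicit in [1], whose analysis uses a constant Laplacian.

### 2.2 | Observation model

As in [1], the parameter $\theta^*$ is a real number, and agent $i$ observes
$$y_i(k)=H_i\theta^*+\omega_i(k),$$
where $H_i$ is a constant column vector. Put $h_i=H_i^TH_i$. Agent $i$ is called *informed* if $h_i>0$.

### 2.3 | Fault/adversary model

Let $\mathcal A$ be the set of faulty agents, let $\mathcal R=\mathcal V\setminus\mathcal A$, and let $m=|\mathcal R|\ge1$. Vectors are indexed by $\mathcal R$. Throughout, $\mathcal A$ is *$F$-local*: each agent of $\mathcal R$ has at most $F$ faulty in-neighbors. Faulty agents may send arbitrary values, different for different recipients. They may know everything that has happened so far, but cannot foresee future noise.

The structural hypotheses of [1] are:

**A1.** $\mathcal G$ is $(2F+1)$-robust.

**A2.** $\sum_{i\in\mathcal R}h_i>0$.

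We replace both by the following.

**A2′.** Every nonempty set $\mathcal S\subseteq\mathcal R$ contains an agent that is informed or has at least $F+1$ in-neighbors in $\mathcal R\setminus\mathcal S$.

*Remark 1.* Taking $\mathcal S=\mathcal R$ shows that A2′ implies A2. If every nonempty set of uninformed agents is $(2F+1)$-reachable, which is the strong robustness of [6, 7], then A2′ holds for every $F$-local set $\mathcal A$.

### 2.4 | Differential privacy

A data set is an array $D=(y_i(k))_{i\in\mathcal R,\,k\ge0}$. Two data sets are *$\delta$-adjacent* if at each time they differ for at most one agent, and by at most $\delta$ in $\ell_1$ norm. Let $|D\oplus D'|$ be the number of entries in which they differ.

Following [1], a mechanism $\mathcal Q$ is *$\epsilon$-differentially private* if
$$\mathbb P\{\mathcal Q(D)\in\Upsilon\}\le e^{\epsilon|D\oplus D'|}\,\mathbb P\{\mathcal Q(D')\in\Upsilon\}\tag{1}$$
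for all measurable $\Upsilon$ and all $\delta$-adjacent $D,D'$ with $|D\oplus D'|<\infty$. Thus $\epsilon$ is the privacy cost of one changed measurement.

## 3 | MAIN RESULT

### 3.1 | The algorithm

**Algorithm 1** (from [1]). In round $k\ge0$, each agent $i\in\mathcal R$ does the following.

1. *Transmit.* Send $\tilde x_i(k)=x_i(k)+n_i(k)$, where the $n_i(k)\sim\mathrm{Lap}(0,\sigma_k)$ are independent.
2. *Filter.* Receive a value $\zeta_{ij}(k)$ from each in-neighbor $j$. Among the values strictly above $\tilde x_i(k)$, discard the $F$ largest, or all of them if there are fewer than $F$. Do the same below $\tilde x_i(k)$. Let $\mathcal N_i^*(k)$ be the set of retained senders.
3. *Update.* Set
$$x_i(k+1)=\tilde x_i(k)+\alpha(k)\sum_{j\in\mathcal N_i^*(k)}a_{ij}(k)\big(\zeta_{ij}(k)-\tilde x_i(k)\big)+\alpha(k)H_i^T\big(y_i(k)-H_i\tilde x_i(k)\big).\tag{2}$$

We use only two properties of the filter. Both are immediate, and both also hold with the order reversed.

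**(P1)** If $t\ge\tilde x_i(k)$ and at most $F$ received values exceed $t$, then all of those values are discarded.

**(P2)** At most $F$ values below $\tilde x_i(k)$ are discarded.

### 3.2 | Privacy analysis

Changing one measurement at time $k$ changes the term $\alpha(k)H_i^Ty_i(k)$ of (2) by at most
$$\Delta(k+1):=\alpha(k)\,\delta\max_{i\in\mathcal R}\|H_i\|_\infty\le\alpha(k)\,\delta H_{\max},\qquad H_{\max}:=\max_{i\in\mathcal R}\|H_i\|_1 .$$

In this subsection only, $x(0)$ is independent of the data and the privacy noise. The faulty messages and the weights may depend on the data and the privacy noise only through messages already transmitted. Such a restriction is unavoidable, since a faulty agent that knew the data could publish them.

**Theorem 1** (Differential privacy). *If $\sigma_k\ge\Delta(k)/\epsilon$ for all $k\ge1$, then $\mathcal Q(D)=(\tilde x(k))_{k\ge0}$ is $\epsilon$-differentially private.*

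*Proof.* Put $g_i(k)=\alpha(k)H_i^Ty_i(k)+n_i(k+1)$. By (2), $\tilde x_i(k+1)$ equals $g_i(k)$ plus a function of the messages and weights of round $k$. By induction, $\mathcal Q(D)$ is a fixed function of the array $g$ and of independent randomness whose law does not involve $D$.

The entries of $g$ are independent Laplace variables. Changing $y_i(k)$ shifts the center of $g_i(k)$ by at most $\Delta(k+1)\le\epsilon\sigma_{k+1}$, so it multiplies that density by at most $e^\epsilon$. Multiplying over the changed entries and integrating gives (1). ∎

### 3.3 | Convergence analysis

Let $\mathcal F_k$ be generated by $x(0)$, $n(0)$, all measurements, messages, and weights of rounds before $k$, and $n(1),\dots,n(k)$. Then $\tilde x(k)$ is $\mathcal F_k$-measurable. We assume the following.

**A3.** The pair $(\omega(k),n(k+1))$ has mean zero and is independent of $\mathcal F_k$. Also $\sup_k\mathbb E\|\omega(k)\|_2^2<\infty$ and $\mathbb E\|x(0)\|_2^2<\infty$.

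**A4.** The steps are deterministic, with $\alpha(k)>0$, $\sum_k\alpha(k)=\infty$, and $\sum_k\alpha^2(k)<\infty$.

We work with the errors of the transmitted values. Put
$$e_i(k)=\tilde x_i(k)-\theta^*,\qquad z_{ij}(k)=\zeta_{ij}(k)-\theta^*,\qquad \xi_i(k)=\alpha(k)H_i^T\omega_i(k)+n_i(k+1).$$
Let $b=1+\max_{i\in\mathcal R}(h_i+\overline a\,|\mathcal N_i^{\rm in}|)$ and $\beta_k=b\,\alpha(k)$. Then (2) reads
$$e(k+1)=(1-\beta_k)e(k)+\beta_kT(k)+\xi(k),\tag{3}$$
where, omitting the argument $k$,
$$T_i=\frac1b\Big[\Big(b-h_i-\sum_{j\in\mathcal N_i^*}a_{ij}\Big)e_i+\sum_{j\in\mathcal N_i^*}a_{ij}z_{ij}+h_i\cdot0\Big].\tag{4}$$
So $T_i$ is a convex combination of $e_i$, the retained $z_{ij}$, and, if $i$ is informed, the number $0$. Each of these terms has coefficient at least
$$\eta:=b^{-1}\min\big(\{1,\underline a\}\cup\{h_i:i\in\mathcal R,\ h_i>0\}\big)\in(0,1].$$

**Lemma 1.** *Under A2′ there are a norm $\|\cdot\|$ on $\mathbb R^m$ and a constant $c\in(0,\frac12]$ such that, in every round and under every attack,*
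$$\|T(k)\|\le(1-c)\|e(k)\|.\tag{5}$$

*Proof.* Apply A2′ repeatedly to the set of agents not yet numbered. This numbers $\mathcal R$ as $1,\dots,m$ so that each agent is informed or has $F+1$ non-faulty in-neighbors with smaller numbers. Put
$$q=\eta/2,\qquad v_i=1-q^i\ \ (0\le i\le m),\qquad \|e\|=\max_{1\le i\le m}|e_i|/v_i,\qquad c=q^m .$$

Fix a round and an agent $i$, and let $s=\|e\|$. Every non-faulty error is at most $s$, so at most $F$ of the $z_{ij}$ exceed $s$. By (P1), every term of the convex combination (4) is at most $s$.

Moreover, one term is at most $sv_{i-1}$:

- If $i$ is informed, take the term $0$.
- If $e_i\le sv_{i-1}$, take $e_i$.
- Otherwise, $F+1$ in-neighbors $j<i$ supply values $z_{ij}=e_j\le sv_{i-1}<e_i$. By (P2), one of them is retained.

Hence
$$T_i\le(1-\eta)s+\eta sv_{i-1}=s(1-2q^i)\le sv_i^2\le(1-c)\,sv_i .$$
The same argument with the order reversed bounds $-T_i$. ∎

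**Lemma 2.** *Let $e(k)$ be $\mathcal F_k$-measurable with $\mathbb E\|e(0)\|^2<\infty$, and let (3) and (5) hold for some norm and some $c\in(0,\frac12]$. Suppose that:*

- *the $\beta_k>0$ are deterministic, $\beta_k\to0$, and $\sum_k\beta_k=\infty$;*
- *$\xi(k)$ is $\mathcal F_{k+1}$-measurable, has mean zero, and is independent of $\mathcal F_k$;*
- *$\sum_k\mathbb E\|\xi(k)\|^2<\infty$.*

*Then $e(k)\to0$ almost surely and in mean square, and $\sum_k\beta_k\mathbb E\|e(k)\|^2<\infty$.*

*Proof.* By (3) and (5), every $e(k)$ is square integrable. Choose $k_0$ with $\beta_k\le1$ for $k\ge k_0$. Split $e=u+w$, where $w(k_0)=0$ and
$$w(k+1)=(1-\beta_k)w(k)+\xi(k),\qquad u(k+1)=(1-\beta_k)u(k)+\beta_kT(k).\tag{6}$$
By (5),
$$\|u(k+1)\|\le(1-c\beta_k)\|u(k)\|+c\beta_k\cdot\frac{\|w(k)\|}{c}.$$
Convexity of the square gives
$$c\|u(k+1)\|^2\le(1-c\beta_k)\,c\|u(k)\|^2+\beta_k\|w(k)\|^2.\tag{7}$$

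Let $|\cdot|$ be a multiple of the Euclidean norm with $\|\cdot\|\le|\cdot|$. Since $\xi(k)$ has mean zero and is independent of $\mathcal F_k$,
$$\mathbb E\big[|w(k+1)|^2\mid\mathcal F_k\big]\le(1-\beta_k)|w(k)|^2+\mathbb E|\xi(k)|^2 .$$
Put $V_k=c\|u(k)\|^2+2|w(k)|^2$ and $p_k=2\mathbb E|\xi(k)|^2$. Add twice the last inequality to (7) and use $c\le\frac12$. This gives
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le(1-c\beta_k)V_k+p_k,\qquad\sum_kp_k<\infty.\tag{8}$$

We finish as in Robbins and Siegmund [14]. By (8), $V_k+\sum_{l\ge k}p_l$ is a nonnegative supermartingale, so $V_k$ converges almost surely and $\mathbb EV_k$ converges. Taking expectations in (8) and summing gives $\sum_k\beta_k\mathbb EV_k<\infty$, and hence $\sum_k\beta_kV_k<\infty$ almost surely. Because $\sum_k\beta_k=\infty$, both limits are zero. Finally, $\|e(k)\|^2\le2V_k/c$. ∎

**Theorem 2** (Convergence). *Let A2′, A3, and A4 hold, and let $\sum_k\sigma_k^2<\infty$. This includes the choice $\sigma_k=\alpha(k-1)\delta H_{\max}/\epsilon$ $(k\ge1)$ of [1], for every $\epsilon>0$. Put $d(k)=x(k)-\theta^*\mathbf 1$. Then, under every attack,*
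$$\lim_{k\to\infty}\mathbb E\|d(k)\|_2^2=0\qquad\text{and}\qquad\lim_{k\to\infty}d(k)=0\quad\text{a.s.}$$
*If moreover $\alpha(k)\downarrow0$, then*
$$\frac1k\sum_{\rho=0}^k\|d(\rho)\|_2=o\big((k\alpha(k))^{-1/2}\big)\quad\text{a.s.}$$

*Proof.* We have $\mathbb E\|\xi(k)\|_2^2=O(\alpha^2(k)+\sigma_{k+1}^2)$, so Lemmas 1 and 2 apply to (3). Also $d(k)=e(k)-n(k)$ and $\sum_k\mathbb E\|n(k)\|_2^2<\infty$. Hence $d(k)\to0$ in both senses, and $\sum_k\alpha(k)\|d(k)\|_2^2<\infty$ almost surely.

If $\alpha(k)\downarrow0$, Kronecker's lemma gives $\alpha(k)\sum_{\rho\le k}\|d(\rho)\|_2^2\to0$ almost surely. The rate follows by the Cauchy–Schwarz inequality. ∎

This completes the convergence proof. The rest of the section shows that it covers the linear model analyzed in [1], and that its hypothesis is sharp.

Equation (13) of [1] replaces (2) by
$$x(k+1)=\tilde x(k)-\alpha(k)\mathcal L\tilde x(k)+\alpha(k)\big(H_i^T(y_i(k)-H_i\tilde x_i(k))\big)_{i\in\mathcal R}.\tag{9}$$
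Here $\mathcal L$ is the Laplacian of a *reduced graph* $\mathcal G'$. This is a positively weighted digraph on $\mathcal R$ in which each agent keeps all but at most $2F$ of its incoming edges in $\mathcal G$.

**Corollary 1.** *Let $\mathcal L$ be constant, let A3 and A4 hold, and let $\sum_k\sigma_k^2<\infty$.*

*(a) The conclusions of Theorem 2 hold for (9), for all $\theta^*$ and $x(0)$, if and only if every agent is informed or can be reached in $\mathcal G'$ from an informed agent.*

*(b) They hold if A1 and A2 hold and $\mathcal G'$ is balanced.*

*Proof.* Recursion (9) is Algorithm 1 on $\mathcal G'$ with $F=0$ and no faulty agents. In that case A2′ says that every nonempty set without incoming edges contains an informed agent, which is the condition in (a). If it fails, some such set evolves independently of $\theta^*$. This proves (a).

For (b), suppose a nonempty set $\mathcal S\ne\mathcal R$ has no incoming edge in $\mathcal G'$. By balance it has no outgoing edge. Then neither $\mathcal S$ nor $\mathcal R\setminus\mathcal S$ is $(2F+1)$-reachable in $\mathcal G$, contrary to A1. So $\mathcal R$ is the only nonempty set without incoming edges, and it contains an informed agent by A2. ∎

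*Remark 2.* Part (b) is Theorems 2 and 3 of [1]. Part (a) shows that Theorems 4 and 5 of [1], read as statements about (9), hold exactly when a root of $\mathcal G'$ is informed.

*Remark 3.* Part (b) extends to a balanced $\mathcal L(k)$ that varies with time, provided its weights $a'_{ij}(k)$ are uniformly bounded and the kept edges have weights bounded away from zero. By A1, the kept edges connect $\mathcal R$ when directions are ignored. So $B=\mathcal L(k)+\mathrm{diag}(h_i)$ satisfies
$$e^TBe=\tfrac12\sum_{i,j}a'_{ij}(k)(e_i-e_j)^2+\sum_ih_ie_i^2\ge\lambda\|e\|_2^2,\qquad\|Be\|_2\le\Lambda\|e\|_2,$$
with constants $0<\lambda\le\Lambda$. Take $b=\Lambda^2/\lambda$ and $T=e-Be/b$. Then $\|T\|_2^2\le(1-\lambda^2/\Lambda^2)\|e\|_2^2$, and Lemma 2 applies with the Euclidean norm.

**Theorem 3** (Necessity). *Suppose A2′ fails and A3 holds. Take $\alpha(k)=1/(b(k+1))$, and $\sigma_k=\alpha(k-1)\delta H_{\max}/\epsilon$ for $k\ge1$. Then, for some deterministic initial state and some attack, a non-faulty estimate fails to converge to $\theta^*$ even in probability.*

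*Proof.* Let $\mathcal S$ violate A2′. Start every agent at $\theta^*+M$, and let the faulty agents always send $\theta^*+M$. Here $\beta_k=1/(k+1)$.

Use (6) from time $0$, with $w(0)=n(0)$ and $u(0)=M\mathbf 1$. For $k\ge1$ we have $w(k)=k^{-1}\sum_{l<k}(l+1)\xi(l)$, so $\mathbb E\|w(k)\|_2^2=O(1/k)$. Thus
$$Z=\sum_{k\ge0}\beta_k\|w(k)\|_\infty$$
has finite mean and does not depend on $M$. Fix $M$ with $\mathbb P\{Z\le M-1\}\ge\frac12$.

Put $\mu_k=\min\{M,\min_{i\in\mathcal S}u_i(k)\}$ and $t=\mu_k-\|w(k)\|_\infty$. Let $i\in\mathcal S$. Then $e_i(k)\ge t$, and $z_{ij}(k)\ge t$ for every in-neighbor $j\in\mathcal S\cup\mathcal A$. Agent $i$ has at most $F$ other in-neighbors, so by the reversed (P1) all retained $z_{ij}(k)$ are at least $t$. Since $h_i=0$, this gives $T_i(k)\ge t$.

By (6), $\mu_{k+1}\ge\mu_k-\beta_k\|w(k)\|_\infty$, and therefore $u_i(k)\ge M-Z$ for all $k$. So with probability at least $\frac12$ we have $u_i(k)\ge1$ for all $k$. But $d_i(k)-u_i(k)=w_i(k)-n_i(k)\to0$ in probability, so $d_i(k)$ does not tend to zero in probability. ∎

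## 4 | EXAMPLES

The following examples satisfy A1 and A2, and they contradict Theorems 4 and 5 of [1] for every choice of step sizes.

**Example 1** ($F=0$). Take two agents, the single edge $1\to2$, and $H_1=0$, $H_2=1$. The graph is $1$-robust and A2 holds. The trajectory of agent 1 does not depend on $\theta^*$, so it can converge to $\theta^*$ for at most one value of $\theta^*$. Here (9) is exact with a constant Laplacian, so the failure persists in the linear model of [1].

**Example 2** ($F\ge1$). We use a standard indistinguishability argument, as in [6]. Take the complete digraph on $4F+1$ agents. It is $(2F+1)$-robust, because the smaller of two disjoint sets has at most $2F$ members. Let $H_1=H_2=1$, and let all other $H_i$ vanish.

Run the protocol at every agent, feeding agent 1 the data $\omega_1(k)$ and agent 2 the data $1+\omega_2(k)$. This single run is a legitimate execution in two situations:

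- $\theta^*=0$ and $\mathcal A=\{2\}$;
- $\theta^*=1$ and $\mathcal A=\{1\}$.

Both satisfy A1 and A2, and agent 3 is non-faulty in both. Its estimate cannot converge in probability to both $0$ and $1$. The argument does not use the form of the update, so no other algorithm is consistent under A1 and A2 alone.

## 5 | CONCLUSION

The general convergence theorem of [1] fails under its published hypotheses. For a scalar parameter, $F$-local faults, uniformly bounded weights, and Assumptions A3 and A4, all its conclusions hold under A2′. No weaker condition works for all admissible step sizes, initial states, and attacks. The proof needs only a one-step contraction and one supermartingale. Vector parameters with coupled observations are not treated here, since the innovation term then need not give the convex combination (4).
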